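# Jackson and Inverse Theorems for RKHS Approximation by Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximation error of learning theory is the distance $I(f,\gamma)$ from $f$ to the ball of radius $\gamma$ in a reproducing kernel Hilbert space (RKHS). For infinitely smooth kernels it typically decays logarithmically. We give necessary and sufficient conditions on an individual function for such a decay. The kernels range from log-normal spectral decay through the Gevrey and inverse multiquadric kernels to the Gaussian. On smooth domains and curvilinear polytopes we prove matching Jackson and inverse inequalities of every order, in every $L^p$, for a new modulus of smoothness. Its step shrinks inside a boundary layer determined by the kernel. The resulting classes form a scale between the Besov classes and those of Ditzian–Totik–Ivanov type. For an arbitrary probability measure on $\mathbb R^d$, we bound the $K$-functional on both sides by a local modulus of growing order. Fourier–Bessel kernels are also treated.

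**Keywords:** reproducing kernel Hilbert space; approximation error; $K$-functional; modulus of smoothness; Jackson inequality; inverse theorem; Bessel function; learning theory

## 1. Introduction

The risk of kernel regularized regression splits into a sample error and an approximation error, and the smoothness of the target enters through the latter [1,2].

Let $K(x,y)=\phi(x-y)$ on $\mathbb R^d$, where $\hat\phi$ is even, positive and integrable. Its RKHS $\mathcal H_K$ has the norm
$$\|g\|_K^2=(2\pi)^{-d}\int_{\mathbb R^d}\frac{|\hat g(\xi)|^2}{\hat\phi(\xi)}\,d\xi .$$
Let $\mu$ be a probability measure, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. The approximation error and the $K$-functional are
$$I(f,\gamma)_p=\inf_{\|g\|_K\le\gamma}\|f-g\|_p,\qquad D(f,t)_p=\inf_{g\in\mathcal H_K}\big(\|f-g\|_p+t\|g\|_K\big).$$
They are linked by
$$I(f,\|f\|_p/t)_p\le D(f,t)_p\le I(f,\gamma)_p+t\gamma. \tag{1}$$
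The basic problem is to decide which functions $f$ have a given decay of $I(f,\gamma)_p$.

Smale and Zhou [3] showed that power decay means membership in an interpolation space. For Sobolev kernels this is a Besov space. For the Gaussian kernel they showed that power decay forces $f\in C^\infty$, so the relevant rates are logarithmic. Sobolev smoothness is sufficient for such rates [2–4], but we know of no matching necessary condition. Belkin [5] bounded the capacity of these balls independently of the measure. For the related problem of kernel interpolation, sharp inverse theorems are known for finitely smooth kernels [6], and their absence for the Gaussian is noted in [7].

Our starting point is the paper of Tian, Sheng and Wang [8]. They bound $I(f,\gamma)_2$ by a semigroup modulus when the integral operator of $K$ is diagonalized by a Fourier–Bessel series or transform. They draw attention to three issues: describing the smoothness attached to an RKHS, treating noncompact sets, and finding Jackson inequalities of higher order. For a translation kernel, their diagonalization uses the infinite invariant measure. Under a probability measure the eigenfunctions are generally unknown.

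We address all three issues for probability measures, and we prove the converse estimates. As an illustration, let $\hat\phi(\xi)=e^{-|\xi|^\beta}$, let $\mu$ be uniform on a smooth bounded domain, and put
$$b=\min(\beta,1),\qquad N=\begin{cases}(\log\gamma)^{1/\beta},&\beta\le1,\\ \log\gamma/\log\log\gamma,&\beta>1.\end{cases}$$
Then $I(f,\gamma)_p=O(N^{-s})$ if and only if polynomials of a fixed, sufficiently high degree approximate $f$ locally with total error $O(N^{-s})$ on the following cells. At distance $\delta$ from the boundary, a cell has tangential size $1/N$ and normal size
$$\min\Big\{\frac1N,\ \sqrt{\frac{\delta}{N^{1+b}}}+\frac1{N^{1+b}}\Big\}.$$
The value $b=0$ would give the Besov class. The value $b=1$ gives the cells of algebraic polynomial approximation, studied by Ivanov [9], Ditzian and Totik [10], Totik [11], and Dai and Prymak [12]. The intermediate classes appear to be new.

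Section 2 contains the assumptions and three lemmas. Section 3 treats arbitrary measures, and Section 4 contains the main theorem and its consequences. The proofs are collected in Section 5. Section 6 discusses the results and the sources of the methods. Appendix A supplies a polynomial estimate.

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. They may depend on the kernel, the domain, its weight and the order $r$, but not on the functions or scale parameters unless stated otherwise. We write $\Pi_L$ for the polynomials of total degree at most $L$, and $T_x^kg\in\Pi_{k-1}$ for the Taylor polynomial of $g$ at $x$. The *spectrum* of $g$ is the support of $\hat g$.

**Assumption 1.** Let $\ell:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\ell(1)=1$ and $\ell(t)/t$ monotone. Put $w(\sigma)=\int_1^\sigma\ell(t)\,dt/t$ for $\sigma\ge1$, and $w=0$ on $[0,1]$. For some $A\ge1$ we require $\ell(2t)\le A\ell(t)$, $\log t\le A\ell(t)$, and
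$$\hat\phi(\xi)\ge A^{-1}e^{-2w(A|\xi|)}\quad(\xi\in\mathbb R^d),\qquad \hat\phi(\xi)\le Ae^{-2w(|\xi|/A)}\quad(|\xi|\ge1). \tag{2}$$

We parametrize the radius by $\gamma=e^{w(\sigma)}$, $\sigma\ge1$. Thus $\sigma$ is the frequency that Fourier truncation reaches inside the ball. Put $L=\ell(\sigma)$ and $H=L/\sigma$, and define $N,n,M$ as follows.

- **Case I** ($\ell(t)/t$ nonincreasing): $N=\sigma$ and $n=L$.
- **Case II** ($\ell(t)/t$ nondecreasing): $N=n=L/\log(eH)$.

In both cases $M=\sqrt{nN}$. The definitions give
$$1\le n\le\min(L,N),\quad \sigma\le N\le e^{Cn},\quad w(R\sigma)\ge w(\sigma)+L\log R\quad(R\ge1). \tag{3}$$
As functions of $\sigma$, the quantities $n$, $N/\sigma$ and $N/M$ are nondecreasing. Doubling $\sigma$ multiplies $N$ and $M$ by bounded factors.

**Example 1.** The following kernels satisfy Assumption 1.

| Kernel | $\ell(t)$ | Order of $N$ | Order of $M^2$ |
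|---|---|---|---|
| $\hat\phi=e^{-\log^2(e+\lvert\xi\rvert)}$ | $1+\log t$ | $e^{\sqrt{2\log\gamma}}$ | $N\log N$ |
| $\hat\phi=e^{-\lvert\xi\rvert^\beta}$, $0<\beta<1$ | $t^\beta$ | $(\log\gamma)^{1/\beta}$ | $N^{1+\beta}$ |
| Poisson, inverse multiquadric | $t$ | $\log\gamma$ | $N^2$ |
| $\hat\phi=e^{-\lvert\xi\rvert^\beta}$, $\beta>1$ (Gaussian: $\beta=2$) | $t^\beta$ | $\log\gamma/\log\log\gamma$ | $N^2$ |

**Lemma 1.** *Fix an integer $r\ge1$. There are $\sigma_0,c_1>0$ with the following properties.*

(i) *If $g\in L^2(\mathbb R^d)$ has spectrum in $\{|\xi|\le s\}$, then $\|g\|_K\le Ce^{w(As)}\|g\|_{L^2(\mathbb R^d)}$.*

(ii) *For $\sigma\ge\sigma_0$, $k=\lfloor L\rfloor-d$ and $g\in\mathcal H_K$,*
$$|g(y)-T_x^kg(y)|\le\Big(\frac{|y-x|}{c_1H}\Big)^ke^{-w(\sigma)}\|g\|_K .$$

(iii) *For $\sigma\ge\sigma_0$ there is an integer $k$ with $r\le k\le Cn$ such that, with $h=c_1n/(eN)$,*
$$|g(y)-T_x^kg(y)|\le C\Big(\frac{|y-x|}{h}\Big)^re^{-w(\sigma)}\|g\|_K\qquad(g\in\mathcal H_K,\ |y-x|\le h).$$

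**Lemma 2.** *For every integer $k\ge1$ and every $h>0$ there is $\psi=\psi_{k,h}:\mathbb R^d\to[0,1]$, with spectrum in $[-160k/h,160k/h]^d$, such that $\sum_{j\in\mathbb Z^d}\psi(x-hj)=1$ and*
$$\psi(x)\le(20|x|_\infty/h)^{-k}\quad(|x|_\infty\ge h),\qquad 1-\psi(x)\le d\,10^{-k}\quad(|x|_\infty\le h/4).$$

The next assumption is not used in Section 3.

**Assumption 2.** The set $X=\{x:u_1(x)\ge0,\dots,u_m(x)\ge0\}$ is nonempty, compact and connected. The $u_i$ have locally Lipschitz gradients. For every $x\in X$ there is a vector $\nu$ with $\nabla u_i(x)\cdot\nu>0$ whenever $u_i(x)=0$. The probability measure $\mu$ is $W\,dx$ restricted to $X$, where $W\ge0$ is locally integrable on $\mathbb R^d$ and $\int_{2E}W\le C\int_EW$ for all ellipsoids $E$.

This includes closures of bounded $C^{1,1}$ domains, convex polytopes and cylinders, with weights comparable to $1$ or to $|x|^a$, $a>0$. For $p=\infty$ we use $C(X)$.

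We scale the $u_i$ so that, on a ball containing the $1$-neighbourhood of $X$, the gradients are $1$-Lipschitz and $|\nabla u_i|\le1$. By compactness there are $c_0\in(0,1]$ and unit vectors $\nu_x$, $x\in X$, such that for each $i$,
$$u_i>0\ \text{ on }\bar B(x,c_0),\qquad\text{or}\qquad\nabla u_i\cdot\nu_x\ge c_0\ \text{ on }\bar B(x,c_0). \tag{4}$$

Call $(N,M)$ *admissible* if $1\le N\le M^2\le N^2$. The pairs defined above are admissible. Put $v_i=M\sqrt{u_i}$ on $X$, and define
$$\varrho(x,y)=N|x-y|+\sum_{i=1}^m|v_i(x)-v_i(y)|,\qquad U(x,t)=\{y\in X:\varrho(x,y)\le t\},$$
$$|\eta|_x^2=Q_x(\eta)=N^2\,\eta\cdot\eta+\sum_{i=1}^m\Big(\frac{M^2\,\nabla u_i(x)\cdot\eta}{1+v_i(x)}\Big)^2\qquad(\eta\in\mathbb R^d).$$
Note that $|\nu_x|_x\le CM^2$. We write $\operatorname{av}_U$ for the $\mu$-average over $U$.

**Lemma 3.** *Put $a_0=2/c_0$. There is $\kappa>0$ such that the following hold uniformly over admissible pairs and $x,y\in X$, where $\varrho=\varrho(x,y)$.*

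(i) $|y-x|_x\le C(\varrho+\varrho^2)$ *and* $\varrho\le C(|y-x|_x+|y-x|_x^{1/2})$.

(ii) *If $\tau\ge a_0(|\eta|_x+|\eta|_x^2)$ and $|\eta|+\tau M^{-2}\le c_0$, then $x+\eta+\tau M^{-2}\nu_x\in X$.*

(iii) *For $0<\varepsilon\le1\le R$ and $P\in\Pi_{r-1}$,*
$$\mu(U(x,R))\le C(R/\varepsilon)^\kappa\mu(U(x,\varepsilon)),\qquad\max_{U(x,R)}|P|\le C(R/\varepsilon)^\kappa\operatorname{av}_{U(x,\varepsilon)}|P|.$$

(iv) *The points $x$ and $y$ are joined by a path in $U(x,C(1+\varrho)^4)$.*

## 3. A Two-Sided Estimate for an Arbitrary Measure

Let $\Delta_j=\{x:|x-hj|_\infty\le h\}$ for $j\in\mathbb Z^d$. Define a modulus of order $L$ and step $h$ by
$$\Omega(f;L,h)^2=\sum_{j\in\mathbb Z^d}\ \min_{P\in\Pi_L}\Big(\int_{\Delta_j}|f-P|^2\,d\mu+e^{-2L}\max_{\Delta_j}|P|^2\Big).$$
Each term is a finite-dimensional problem on one cube and does not involve the kernel.

**Theorem 1.** *Let Assumption 1 hold, with $\hat\phi$ bounded and $w\le C\ell$; the last condition holds when $\ell(t)=t^\beta$. There are $c,C,\sigma_0$, depending only on the kernel, such that*
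$$C^{-1}D(f,e^{-CL})_2\le\Omega(f;L,cH)\le C\,D(f,e^{-L/2})_2\qquad(\sigma\ge\sigma_0)$$
*for every Borel probability measure $\mu$ on $\mathbb R^d$ and every $f\in L^2(\mu)$.*

When $\ell(t)=t^\beta$, this and (1) give, for every $s>0$,
$$I(f,\gamma)_2=O\big((\log\gamma)^{-s}\big)\iff\Omega\big(f;L,cL^{1-1/\beta}\big)=O(L^{-s}).$$
No density, moment or support condition is placed on $\mu$.

## 4. Jackson and Inverse Estimates on Domains

Let Assumptions 1 and 2 hold, let $1\le p\le\infty$, and fix an integer $r\ge1$. Define
$$E_r(f,U)=\min_{P\in\Pi_{r-1}}\big(\operatorname{av}_U|f-P|^p\big)^{1/p},\qquad\omega_r(f;N,M)_p=\big\|E_r(f,U(\cdot,1))\big\|_p,$$
with the usual change for $p=\infty$.

**Proposition 1.** *The modulus is subadditive in $f$, and $\omega_r(f;N,M)_p\le C\|f\|_p$. For admissible pairs with $N\le N'$ and $M\le M'$,*
$$\omega_r(f;N',M')_p\le C\omega_r(f;N,M)_p .$$

The next proposition shows that frequencies of size $N$ can resolve the boundary at scale $M^{-2}$, at the cost of growth $e^{CM^2/N}$ outside $X$.

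**Proposition 2.** *For every admissible pair and every $f\in L^p(\mu)$ there is an entire function $G$, real on $\mathbb R^d$, such that $\|f-G\|_p\le C\omega_r(f;N,M)_p$ and*
$$|G(\zeta)|\le CN^{2\kappa}\|f\|_p(1+|\zeta|)^r\exp\big(CM^2/N+CN|\operatorname{Im}\zeta|\big)\qquad(\zeta\in\mathbb C^d). \tag{5}$$

The following Bernstein inequality shows that the RKHS ball has no finer resolution.

**Proposition 3.** *For $1\le\sigma\le\sigma'$ and $g\in\mathcal H_K$,*
$$\omega_r\big(g;N(\sigma'),M(\sigma')\big)_p\le C\Big(\frac{M(\sigma)}{M(\sigma')}\Big)^r\big(\|g\|_p+e^{-w(\sigma)}\|g\|_K\big).$$

Our main result is the following.

**Theorem 2.** *For all $f\in L^p(\mu)$ and $\sigma\ge1$, with $N=N(\sigma)$ and $M=M(\sigma)$,*
$$I\big(f,e^{w(C\sigma)}\|f\|_p\big)_p\le C\big(\omega_r(f;N,M)_p+N^{-r}\|f\|_p\big), \tag{6}$$
$$\omega_r(f;N,M)_p\le\frac{C}{M^r}\sum_{1\le2^j\le\sigma}M(2^j)^r\,D\big(f,e^{-w(2^j)}\big)_p. \tag{7}$$

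**Corollary 1.** *Let $\Theta(\sigma)>0$ be nonincreasing, and suppose that $\Theta M^{r'}$ is nondecreasing for some $r'<r$. Then, as $\sigma\to\infty$,*
$$I(f,e^{w(\sigma)})_p=O(\Theta)\iff\omega_r(f;N,M)_p=O(\Theta).$$
*The same equivalence holds with $\asymp\Theta$ on both sides. One may take $\Theta=N^{-s}$ or $\Theta=M^{-2s}$ whenever $0<s<r/2$.*

**Example 2.** Let $X=[0,1]^d$, defined by the functions $x_l$ and $1-x_l$, and let $W=1$. Let $f(x)=x_1^\theta$, where $\theta>-1/p$ is not an integer. For $r>2(\theta+1/p)$ and all admissible pairs,
$$\omega_r(f;N,M)_p\asymp M^{-2(\theta+1/p)}. \tag{8}$$
By Corollary 1, $I(f,\gamma)_p$ has the same order. For instance, if $\hat\phi=e^{-|\xi|^\beta}$ with $\beta\le1$, then
$$I(f,\gamma)_p\asymp(\log\gamma)^{-(1+1/\beta)(\theta+1/p)}.$$

For $0\le b\le1$ and $r>2s>0$, put
$$\Lambda^s_{p,b}=\big\{f\in L^p(\mu):\ \omega_r(f;N,N^{(1+b)/2})_p=O(N^{-s})\big\}.$$
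When $b=0$, the set $U(x,1)$ lies between the intersections of $X$ with Euclidean balls of radii $c/N$ and $1/N$. For $W\asymp1$, therefore, $\Lambda^s_{p,0}$ is the Besov space $B^s_{p,\infty}(X)$ as defined by local approximation [13].

**Corollary 2.** *Let $\ell(t)=t^\beta$ and $s>0$.*

(i) *If $\beta\le1$, then $I(f,\gamma)_p=O((\log\gamma)^{-s/\beta})$ if and only if $f\in\Lambda^s_{p,\beta}$.*

(ii) *If $\beta>1$, then $I(f,\gamma)_p=O((\log\gamma/\log\log\gamma)^{-s})$ if and only if $f\in\Lambda^s_{p,1}$.*

(iii) *For $0\le b'<b\le1$ we have $\Lambda^s_{p,b'}\subset\Lambda^s_{p,b}\subset\Lambda^{s/(1+b)}_{p,0}$. On the cube with $W=1$, the first inclusion is strict and the exponent $s/(1+b)$ cannot be increased.*

We finally return to the kernels of [8]. Let $\alpha>-1/2$, let $j_\alpha$ be the normalized Bessel function, and let $d\mu_\alpha=\lambda^{2\alpha+1}d\lambda/(2^\alpha\Gamma(\alpha+1))$. With $\mathcal F_B$ the Fourier–Bessel transform, the kernel and its norm are
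$$K(x,y)=\int_0^\infty\mathcal F_B\phi(\lambda)\,j_\alpha(\lambda x)j_\alpha(\lambda y)\,d\mu_\alpha(\lambda),\qquad\|g\|_K^2=\int_0^\infty\frac{|\mathcal F_Bg|^2}{\mathcal F_B\phi}\,d\mu_\alpha .$$
We identify functions on $[0,1]$ with even functions on $X=[-1,1]$, and take $u_{1,2}=1\pm x$ and $W=(\alpha+1)|x|^{2\alpha+1}$.

**Theorem 3.** *Suppose that $\mathcal F_B\phi\in L^1(\mu_\alpha)$ satisfies Assumption 1 in place of $\hat\phi$. Then Theorem 2, Corollary 1 and Corollary 2(i),(ii) hold for even $f$.*

*If $f=(1-x^2)^\theta$ with $\theta>0$ not an integer, then $I(f,e^{w(\sigma)})_2\asymp M^{-2\theta-1}$. The Fourier–Bessel partial sum of $f$ with frequencies at most $\sigma$ has error $\asymp\sigma^{-\theta-1/2}$.*

Both examples in [8], the Poisson kernel and the heat kernel, are covered. For the Poisson kernel $M=\sigma$, so on this function the RKHS error has the order of the square of the Fourier–Bessel error.

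## 5. Proofs

**Proof of Lemma 1.** Part (i) is immediate from (2).

(ii) Since $\ell$ is nondecreasing, $s^Le^{-w(s)}$ attains its maximum over $s\ge1$ at $s=\sigma$. This maximum is at least $1$. Hence
$$\int|\xi|^{2k}\hat\phi\le CA^{2k}\Big(1+\int_1^\infty s^{2L-d-1}e^{-2w(s)}ds\Big)\le CA^{2k}\sigma^{2L}e^{-2w(\sigma)}.$$
For large $\sigma$ we have $k\ge\max(r,L/2)$, and (3) gives $\sigma^L\le\sigma^{k+d+1}\le(C\sigma)^k$. By Cauchy–Schwarz, every $k$-th directional derivative of $g$ is bounded by $(C\sigma)^ke^{-w(\sigma)}\|g\|_K$. Now apply Taylor's formula and $k!\ge(k/e)^k$.

(iii) In Case I this follows from (ii), since $n/N=H$.

In Case II we have $w(\sigma)\le L$ and $h=c_1/e$. Put $\delta=e^{-w(\sigma)}\|g\|_K$ and $k_1=\lfloor L\rfloor-d$. By (ii) and $|g|\le C\|g\|_K$, the polynomial $T_x^{k_1}g$ is bounded by $Ce^L\delta$ on $B(x,c_1H)$.

A univariate polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ has coefficients bounded by $(1+\sqrt2)^L$. Apply this on lines through $x$. The term of degree $j$ in $T_x^{k_1}g(y)$ is then at most
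$$Ce^{3L}\delta\,(eH)^{-j}(|y-x|/h)^j .$$
Since $(eH)^n=e^L$, summing over $j\ge k=\min(k_1,\lceil3n\rceil)$ and adding the remainder in (ii) proves the claim. □

**Proof of Lemma 2.** Let $\pi_k$ be the probability density proportional to $(\sin t/t)^{2k}$. Its spectrum lies in $[-2k,2k]$. Since $(\sin t/t)^2\ge1/2$ on $[-1,1]$, we have $\int_{|t|\ge a}\pi_k\le(2/a)^k$ for $a\ge1$. The function
$$\psi(x)=\prod_{l=1}^d\int_{|t-80x_l/h|\le40}\pi_k(t)\,dt$$
is the convolution of the indicator of $[-h/2,h/2]^d$ with a rescaled product of these densities. This gives the spectrum and the partition of unity. The two inequalities follow by taking $a=40|x|_\infty/h$ and $a=20$. □

**Proof of Lemma 3.** Since $M\le N$, whenever $x+\eta$ is within distance $1$ of $X$ we have
$$\big|M^2u_i(x+\eta)-v_i(x)^2-M^2\nabla u_i(x)\cdot\eta\big|\le N^2|\eta|^2. \tag{9}$$
Write $v=v_i(x)$ and $s=|\eta|_x$.

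(i) Let $\eta=y-x$ and $t=|v_i(y)-v|$. Then
$$t\max(t,v)\le|v_i(y)^2-v^2|\le t(t+2v).$$
The upper bound and (9) give $M^2|\nabla u_i(x)\cdot\eta|\le2(1+v)(\varrho+\varrho^2)$, which proves the first claim. The lower bound gives $t\max(t,v)\le s(1+v)+s^2$. So $t\le2s$ or $t^2\le2(s+s^2)$, which proves the second.

(ii) Only indices of the second kind in (4) need checking. For these, (9) gives
$$M^2u_i(x+\eta+\tau M^{-2}\nu_x)\ge v^2-s(1+v)-s^2+c_0\tau\ge c_0\tau-s-2s^2\ge0 .$$

(iii) For small $c$, parts (i) and (ii) show that $U(x,\varepsilon)$ contains the ellipsoid
$$E=x+2a_0c\varepsilon^2M^{-2}\nu_x+\{\eta:|\eta|_x\le c\varepsilon^2\}.$$
By (i), $U(x,R)$ lies in the dilate of $E$ by a factor $CR^2/\varepsilon^2$. The doubling property of $W$ gives the first estimate.

On this dilate, $|P|\le C(R/\varepsilon)^{2r}\max_E|P|$. By equivalence of norms on $\Pi_{r-1}$ and affine invariance, $|P|\ge\frac12\max_E|P|$ on a homothetic copy of $E$ inside $E$, with ratio depending only on $r$ and $d$. Doubling now gives the second estimate, after increasing $\kappa$.

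(iv) Let $\eta=y-x$ and $\tau=a_0(s+s^2)$. Suppose first that $|\eta|+\tau M^{-2}\le c_0$. Take the polygonal path with vertices
$$x,\qquad x+\tau M^{-2}\nu_x,\qquad y+\tau M^{-2}\nu_x,\qquad y.$$
Its outer segments lie in $X$ by (4), and its middle segment lies in $X$ by (ii). By (i), it stays within $\varrho$-distance $C(1+s)^2\le C(1+\varrho)^4$ of $x$. In particular, path components of $X$ are open, so $X$ is path connected.

Otherwise $N\le C(1+s)^2$, because $M^2\ge N$. The $\varrho$-diameter of $X$ is at most $CN$, so any path in $X$ will do. □

**Proof of Theorem 1.** Put $h=cH$, with $c$ small, and $\Omega=\Omega(f;L,h)$.

*Upper estimate.* Let $g\in\mathcal H_K$, $k=\lfloor L\rfloor-d$, $y\in[-h/2,h/2]^d$ and $P_j=T^k_{y+hj}g$. For small $c$, Lemma 1(ii) gives $|g-P_j|\le Ce^{-L}\|g\|_K$ on $\Delta_j$. Also $\max_{\Delta_j}|P_j|\le S(y+hj)$, where
$$S=\sum_{|\iota|<k}\frac{(2h)^{|\iota|}}{\iota!}\,|\partial^\iota g| .$$
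For $l\le L$, the function $s^le^{-w(s)}$ is nonincreasing on $[\sigma,\infty)$, so it is everywhere at most $\sigma^l$. By (2) and the boundedness of $\hat\phi$,
$$\|\partial^\iota g\|_{L^2(\mathbb R^d)}\le C(A\sigma)^{|\iota|}\|g\|_K,\qquad\|S\|_{L^2(\mathbb R^d)}\le Ce^{2dAcL}\|g\|_K .$$
Take $2dAc\le1/4$. Since $\log^2\sigma\le Cw(\sigma)\le CL$, we also have $h^{-d/2}\le Ce^{L/4}$. Averaging over $y$, we find one $y$ with $\sum_jS(y+hj)^2\le Ce^L\|g\|_K^2$. The cubes have bounded overlap, so
$$\Omega\le C\big(\|f-g\|_2+e^{-L/2}\|g\|_K\big).$$

*Lower estimate.* Now let $P_j$ be the minimizers in $\Omega$, and put $m_j=\max_{\Delta_j}|P_j|$. Then $\sum_jm_j^2\le e^{2L}\Omega^2$ and $\|f\|_2\le2e^L\Omega$. With $k=\lceil L\rceil+d+1$, put
$$\psi_j=\psi_{k,h}(\cdot-hj),\qquad s_j(x)=|x/h-j|_\infty,\qquad g=\sum_j\psi_jP_j .$$
Outside $\Delta_j$, Chebyshev's growth estimate gives $|P_j|\le(2s_j)^Lm_j$. Lemma 2 then gives, outside $\Delta_j$,
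$$\psi_j|P_j|\le10^{-L}s_j^{-d-1}m_j,\qquad\psi_j\le10^{-L}s_j^{-d-1}.$$
Consequently
$$|f-g|\le\sum_j\mathbf 1_{\Delta_j}|f-P_j|+C\,10^{-L}\big(|f|+e^L\Omega\big),$$
and $\|f-g\|_2\le C\Omega$.

Everywhere we have $\psi_j|P_j|\le Cm_j(1+s_j)^{-d-1}$. The series therefore converges locally uniformly and in $L^2(\mathbb R^d)$, with norm at most $Ch^{d/2}e^L\Omega$. Its spectrum has radius at most $Ck/h\le C\sigma$. Lemma 1(i) and $w(C\sigma)\le C'L$ give $\|g\|_K\le e^{CL}\Omega$. □

**Local approximants.** The next three proofs use a common construction. Let $Z\subset X$ be maximal among sets whose mutual $\varrho$-distances exceed $1/8$. The balls $U(z,1/8)$ cover $X$, and the balls $U(z,1/16)$ are disjoint. By Lemma 3(iii), a ball of radius $R\ge1$ contains at most $CR^\kappa$ points of $Z$.

For $a:Z\to[0,\infty)$, put
$$[a]_p=\Big(\sum_z\mu(U(z,1))\,a(z)^p\Big)^{1/p},\qquad a^*(z)=\max_{z'\in Z}\frac{a(z')}{(1+\varrho(z,z'))^{\kappa+1}} .$$
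Summation over dyadic annuli gives
$$\sum_z\mu(U(z,1))(1+\varrho(z,z'))^{-\kappa-1}\le C\mu(U(z',1)).$$
Bounding the maximum by a sum of $p$-th powers, we obtain
$$[a^*]_p\le C[a]_p. \tag{10}$$

Let $P_z\in\Pi_{r-1}$ attain $E(z):=E_r(f,U(z,1/2))$. For $x\in U(z,1/2)$ we have $U(z,1/2)\subset U(x,1)$, and these sets have comparable measure. Thus $E(z)\le CE_r(f,U(x,1))$, and
$$[E^*]_p\le C\omega_r(f;N,M)_p. \tag{11}$$
We claim that, with $\kappa_1=12\kappa+4$,
$$\max_{U(z,1)}|P_z-P_{z'}|\le C(1+\varrho(z,z'))^{\kappa_1}E^*(z)\qquad(z,z'\in Z). \tag{12}$$
Put $R=1+\varrho(z,z')$. Cover the path of Lemma 3(iv) by the closed balls $U(y,1/8)$, $y\in Z$. This gives distinct points $z=y_0,\dots,y_l=z'$ in $Z\cap U(z,CR^4)$ with $\varrho(y_j,y_{j+1})\le1/4$. In particular $l\le CR^{4\kappa}$.

The average of $|P_{y_j}-P_{y_{j+1}}|$ over $U(y_j,1/4)$ is at most
$$C\big(E(y_j)+E(y_{j+1})\big)\le CR^{4\kappa+4}E^*(z).$$
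By Lemma 3(iii), passing to the maximum over $U(z,1)$ costs a factor $CR^{4\kappa}$. Summing over $j$ proves (12).

**Proof of Proposition 1.** Subadditivity is clear. If $\varrho(x,y)\le1$, then $\mu(U(x,1))\asymp\mu(U(y,1))$. Fubini's theorem therefore gives
$$\big\|(\operatorname{av}_{U(\cdot,1)}|f|^p)^{1/p}\big\|_p\le C\|f\|_p, \tag{13}$$
and so $\omega_r(f;N,M)_p\le C\|f\|_p$.

Let $U'$ denote the balls for $(N',M')$. For $x\in U(z,1/8)$ we have $U'(x,1)\subset U(z,2)$. Apply (13) for $U'$ to $(f-P_z)\mathbf 1_{U(z,2)}$. Then cover $U(z,2)$ by boundedly many balls $U(z',1/8)$ and use (12). This yields
$$\int_{U(z,1/8)}E_r(f,U'(x,1))^p\,d\mu\le C^p\int_{U(z,2)}|f-P_z|^p\,d\mu\le C^p\mu(U(z,1))E^*(z)^p .$$
Sum over $z$ and use (11). The case $p=\infty$ is the same with maxima. □

**Proof of Proposition 2.** Put $n=M^2/N$ and fix an integer $J>\kappa_1+d+m$. Let
$$\chi(s)=\frac1{2\pi}\int_{-1}^1(1-\xi^2)^Je^{is\xi}\,d\xi,$$
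which is a multiple of the Bessel function $j_{J+1/2}$. Integration by parts and Poisson summation give
$$|\chi(s)|\le C(1+|s|)^{-J}e^{|\operatorname{Im}s|},\qquad\sum_{j\in\mathbb Z}\chi(s-j)=1 .$$
Put $\chi_0=\chi$, and $\chi_j(s)=\chi(s-j)+\chi(s+j)$ for $j\ge1$. These functions are even, so $\chi_j(\sqrt q)$ is entire in $q$.

*Step 1: a partition of unity.* For $k\in\mathbb Z^d$, let $y_k$ be a point of $X$ nearest to $k/N$. Define the quadratic polynomials
$$q_{k,i}(x)=M^2\big(u_i(y_k)+\nabla u_i(y_k)\cdot(x-y_k)\big)+N^2(x-y_k)\cdot(x-y_k).$$
For $x\in X$, (9) gives $v_i(x)^2\le q_{k,i}(x)\le v_i(x)^2+2N^2|x-y_k|^2$. Since $N|x-y_k|\le2|Nx-k|$,
$$0\le\sqrt{q_{k,i}(x)}-v_i(x)\le3|Nx-k|. \tag{14}$$
For $j\in\mathbb N_0^m$, define the entire function
$$\varphi_{k,j}(x)=\prod_{l=1}^d\chi(Nx_l-k_l)\ \prod_{i=1}^m\chi_{j_i}\Big(\sqrt{q_{k,i}(x)}\Big).$$
Summing first over $j$ and then over $k$ shows that $\sum\varphi_{k,j}=1$ on $X$.

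Let $F(x)=(Nx,v_1(x),\dots,v_m(x))\in\mathbb R^{d+m}$, so that $\varrho(x,y)\asymp|F(x)-F(y)|$. By (14),
$$|\varphi_{k,j}(x)|\le C\big(1+|F(x)-(k,j)|\big)^{-J}\qquad(x\in X). \tag{15}$$

*Step 2: growth off $X$.* Completing the square gives
$$q_{k,i}(\zeta)=N^2(\zeta-x_0)\cdot(\zeta-x_0)+\lambda,\qquad x_0\in\mathbb R^d,\quad\lambda\ge-n^2/4 .$$
Every complex vector $V$ satisfies
$$2\big(\operatorname{Im}\sqrt{V\cdot V}\big)^2=|V\cdot V|-\operatorname{Re}(V\cdot V)\le2|\operatorname{Im}V|^2 .$$
Taking $V=(N(\zeta-x_0),\sqrt\lambda)$, we obtain $|\operatorname{Im}\sqrt{q_{k,i}(\zeta)}|\le N|\operatorname{Im}\zeta|+n/2$, uniformly in $k$. Hence
$$\sum_{k,j}|\varphi_{k,j}(\zeta)|\le Ce^{Cn+CN|\operatorname{Im}\zeta|}. \tag{16}$$

*Step 3: gluing.* Let $z_{k,j}\in Z$ minimize $|F(z)-(k,j)|$, and put
$$G=\sum_{k,j}\varphi_{k,j}\,P_{z_{k,j}} .$$
Since $X=U(z,CN)$, Lemma 3(iii) gives $\mu(U(z,1/2))\ge cN^{-\kappa}$ and then $\max_X|P_z|\le CN^{2\kappa}\|f\|_p$. As $X$ has interior points, (16) gives (5). The partial sums are locally bounded, so $G$ is entire.

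For $x\in U(z,1/8)$, the choice of $z_{k,j}$ gives
$$\varrho(z,z_{k,j})\le C|F(z)-(k,j)|\le C\big(1+|F(x)-(k,j)|\big).$$
By (12) and (15),
$$|G(x)-P_z(x)|\le CE^*(z)\sum_{k,j}\big(1+|F(x)-(k,j)|\big)^{\kappa_1-J}\le CE^*(z).$$
Thus $\|f-G\|_p\le C[E^*]_p$, and (11) completes the proof. □

**Proof of Proposition 3.** Primes refer to $\sigma'$, and unprimed objects refer to $\sigma$. Taylor's formula gives $\omega_r(g;N',M')_p\le C(N')^{-r}\|g\|_K$. Since $M'\le N'$, this settles every bounded range of $\sigma$. We may therefore assume that $\sigma$, and hence $n$, is large.

Take $k$ and $h$ from Lemma 1(iii), write $T_x=T_x^kg$, and put
$$\delta=e^{-w(\sigma)}\|g\|_K,\qquad g^\sharp(x)=\delta+\max_{y\in X}\frac{|g(y)|}{(1+\varrho(x,y))^{\kappa+1}} .$$
On $\mathbb C^d$, extend $Q_x$ as a polynomial and $|\cdot|_x$ as a Hermitian norm.

*Step 1: a bound on complex cells.* We show that
$$|T_x(x+\zeta)|\le Cg^\sharp(x)\qquad(\zeta\in\mathbb C^d,\ |\zeta|_x\le1). \tag{17}$$
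Consider the quadratic map
$$\Phi(\eta)=x+\eta+2a_0\big(1+Q_x(\eta)\big)M^{-2}\nu_x .$$
For real $\eta$ with $|\eta|_x\le cn$,
$$|\eta|+2a_0\big(1+Q_x(\eta)\big)M^{-2}\le\big(c+2a_0c^2+2a_0n^{-2}\big)\frac nN\le\min(c_0,h),$$
provided that $c$ is small and $n$ is large. By Lemma 3(i),(ii), we have $\Phi(\eta)\in X$ and $\varrho(x,\Phi(\eta))\le C(1+|\eta|_x)^2$. Lemma 1(iii) now gives
$$|T_x(\Phi(\eta))|\le Cg^\sharp(x)(1+|\eta|_x)^{2\kappa+2}.$$
The polynomial $T_x\circ\Phi$ has degree at most $Cn$. Proposition A1, in $Q_x$-orthonormal coordinates, bounds it by $Cg^\sharp(x)$ on the complex ball $|\eta|_x\le3$.

It remains to solve $\Phi(\eta)=x+\zeta$ in that ball. Put $\nu=\nu_x/|\nu_x|_x$ and $\lambda=2a_0M^{-2}|\nu_x|_x>0$, and try $\eta=\zeta-t\nu$. The equation becomes
$$Q_x(\zeta-t\nu)+1-t/\lambda=0 .$$
This is a monic quadratic in $t$, and its constant term $1+Q_x(\zeta)$ has modulus at most $2$. It therefore has a root with $|t|\le\sqrt2$. This proves (17).

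Now let $|y-x|_x\le1/2$. Then $|y-x|/h\le|y-x|_x$, since $n$ is large. Cauchy's estimate on the complex line through $x$ and $y$, together with Lemma 1(iii), gives
$$|g(y)-T_x^lg(y)|\le Cg^\sharp(x)\,|y-x|_x^l\qquad(1\le l\le r). \tag{18}$$

*Step 2: the norm of $g^\sharp$.* For small $\varepsilon$, Lemma 3(i) and (18) with $l=1$ give
$$|g(y)|\le C\varepsilon g^\sharp(y)+\operatorname{av}_{U(y,\varepsilon)}|g|\qquad(y\in X).$$
Fix such an $\varepsilon\le1/2$ with $C\varepsilon\le1/2$. Since $g^\sharp(y)\le(1+\varrho(x,y))^{\kappa+1}g^\sharp(x)$, we obtain
$$g^\sharp(x)\le\delta+\tfrac12g^\sharp(x)+Ca^*(z)\qquad(x\in U(z,1/8)),$$
where $a(z)=\operatorname{av}_{U(z,1)}|g|$. The function $g^\sharp$ is finite, and $[a]_p\le C\|g\|_p$ by bounded overlap. Hence (10) gives
$$\|g^\sharp\|_p\le C(\|g\|_p+\delta). \tag{19}$$

*Step 3: smaller cells.* We have $N/N'\le M/M'$. So $y\in U'(x,1)$ implies $\varrho(x,y)\le M/M'$, and then $|y-x|_x\le CM/M'$.

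If this last bound is at most $1/2$, then (18) with $l=r$ gives $E_r(g,U'(x,1))\le C(M/M')^rg^\sharp(x)$, and (19) proves the proposition. Otherwise $M/M'\ge c$, and Proposition 1 suffices. □

**Proof of Theorem 2.** Choose $R_0\ge1$ with $X\subset B(0,R_0)$, and take $G$ from Proposition 2. Then $\|G\|_p\le C\|f\|_p$. By (3), the factor $N^{2\kappa}$ in (5) is at most $e^{Cn}$. Put $k_0=\lceil C_1n\rceil$ and $k=k_0+d$, where $C_1$ is a large constant. In particular, $k_0\ge r$ and $10^{-k}\le N^{-r}$.

In Case I, put $g=G\psi_{k,4R_0}$. By (5) and the Paley–Wiener–Schwartz theorem, the spectrum of $g$ has radius at most $C(N+k)\le C\sigma$. By Lemma 2, $\|g\|_{L^2(\mathbb R^d)}\le e^{CL}\|f\|_p$.

In Case II, $|G|\le e^{Cn}\|f\|_p$ on the complex ball of radius $eR_0$. Let $P=T_0^{k_0}G$. For large $C_1$, Cauchy's estimates give
$$|G-P|\le N^{-r}\|f\|_p\ \text{ on }X,\qquad|P(x)|\le e^{Cn}(1+|x|)^{k_0}\|f\|_p\ \text{ on }\mathbb R^d .$$
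Put $g=P\psi_{k,4R_0H}$. Its spectrum has radius at most $Ck/H\le C\sigma$. Since $n\log(eH)=L$,
$$\|g\|_{L^2(\mathbb R^d)}\le e^{Cn}(CH)^k\|f\|_p\le e^{CL}\|f\|_p .$$

In both cases Lemma 2 gives $\|G-g\|_p\le CN^{-r}\|f\|_p$. Lemma 1(i) and (3) give
$$\|g\|_K\le Ce^{w(C\sigma)+CL}\|f\|_p\le e^{w(C'\sigma)}\|f\|_p .$$
This proves (6).

For (7), assume $f\ne0$. Let $D_j=D(f,e^{-w(2^j)})_p>0$, and choose $g_j$ with $\|f-g_j\|_p+e^{-w(2^j)}\|g_j\|_K\le2D_j$. Then
$$\|g_j-g_{j-1}\|_p+e^{-w(2^j)}\|g_j-g_{j-1}\|_K\le4D_{j-1},\qquad\|g_0\|_p+\|g_0\|_K\le CD_0 .$$
With $l=\lfloor\log_2\sigma\rfloor$, write
$$f=(f-g_l)+g_0+\sum_{j=1}^l(g_j-g_{j-1}).$$
Apply Proposition 1 to $f-g_l$. Apply Proposition 3, with the parameters $2^j\le\sigma$, to the other terms. Since $M(2^j)\le CM(2^{j-1})$ and $M(\sigma)\le CM(2^l)$, we obtain (7). □

**Proof of Corollary 1.** Here constants may depend on $f$ and $\Theta$. Write $I(\sigma)=I(f,e^{w(\sigma)})_p$, $D(\sigma)=D(f,e^{-w(\sigma)})_p$ and $\omega(\sigma)=\omega_r(f;N,M)_p$. The hypotheses give $N^{-r}=o(\Theta)$, and $\Theta(R\sigma)\asymp\Theta(\sigma)$ for each fixed $R$.

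By (6), (1) and (3), there is a constant $R_1$ such that
$$I(R_1\sigma)\le C\omega(\sigma)+CN^{-r},\qquad D(R_1\sigma)\le I(\sigma)+R_1^{-L}\le I(\sigma)+N^{-r}. \tag{20}$$
Thus $\omega=O(\Theta)$ implies $I=O(\Theta)$, and this implies $D=O(\Theta)$.

Suppose that $D=O(\Theta)$. Split the sum in (7) at $2^j=\sigma/R$, and use $M(2^j)/M(\sigma)\le(2^j/\sigma)^{1/2}$. For $1\le R\le\sigma$ this gives
$$\omega(\sigma)\le CR^{-(r-r')/2}\Theta(\sigma)+CD(\sigma/R), \tag{21}$$
with $C$ independent of $R$. Taking $R=1$ shows that $\omega=O(\Theta)$.

If $I\asymp\Theta$, the first inequality in (20) gives $\omega\ge c\Theta$ for large $\sigma$. If $\omega\asymp\Theta$, then (21) with a large fixed $R$ gives $D\ge c\Theta$. The second inequality in (20) then gives $I\ge c\Theta$. □

**Proof of Example 2.** Suppose that $x_1\ge4M^{-2}$ and $y\in U(x,1)$. Then $y_1\asymp x_1$ and $|y_1-x_1|\le3\sqrt{x_1}/M$. Taylor's formula gives
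$$E_r(f,U(x,1))\le CM^{-r}x_1^{\theta-r/2},$$
whose $L^p$ norm over this region is $O(M^{-2(\theta+1/p)})$. The remaining balls lie in $\{y_1\le9M^{-2}\}$, and (13) bounds their contribution by the same quantity.

For the lower bound, note that $\varrho$ is a sum of metrics in the separate coordinates. Let $c$ be small and $x_1\le cM^{-2}/4$. Let $V$ be the ball of radius $1/2$ about $(x_2,\dots,x_d)$ in the remaining coordinates. Then
$$U(x,\sqrt c/2)\subset[0,cM^{-2}]\times V\subset U(x,1),$$
so these three sets have comparable measure. Since $t^\theta$ is not a polynomial, scaling in the first variable gives $E_r(f,U(x,1))\ge c'M^{-2\theta}$. Integration over these $x$ proves (8). □

**Proof of Corollary 2.** Parts (i) and (ii) follow from Corollary 1 and Example 1. The inclusions in (iii) follow from Proposition 1. For the second one, compare $(N,M)$ with $(M^2,M)$, where $M^2=N^{1+b}$. Example 2 with $\theta+1/p=s/(1+b)$ proves both sharpness claims. If this $\theta$ is an integer, increase it slightly. □

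**Proof of Theorem 3.** Fix an integer $d'\ge2\alpha+2$. Poisson's integral gives $|j_\alpha^{(k)}|\le1$ on $\mathbb R$, and therefore
$$|g^{(k)}|\le\|g\|_K\Big(\int_0^\infty\lambda^{2k}\mathcal F_B\phi\,d\mu_\alpha\Big)^{1/2}.$$
So Lemma 1(ii),(iii) hold with $d'$ in place of $d$. Proposition 3 and (7) follow as before.

For (6), use $k=k_0+d'$ in the construction above, and replace $g$ by its even part. This does not increase the error. The resulting function has exponential type at most $C\sigma$, and its $L^2(\mu_\alpha)$ norm is at most $e^{CL}\|f\|_p$. The Paley–Wiener theorem for $\mathcal F_B$ [14] states that an even entire function of exponential type $s$ in $L^2(\mu_\alpha)$ has transform supported in $[0,s]$. With Plancherel's identity, this replaces Lemma 1(i). The corollaries follow as before.

At distance $t$ from an endpoint, $(1-x^2)^\theta=(2t)^\theta(1+O(t))$, and $W\asymp1$ near the endpoints. The proof of Example 2 therefore gives $\omega_r(f;N,M)_2\asymp M^{-2\theta-1}$ for $r>2\theta+1$ and large $M$. Now apply Corollary 1.

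Finally, Sonine's integral [15] reads
$$\int_0^1(1-x^2)^\theta J_\alpha(\lambda x)x^{\alpha+1}dx=2^\theta\Gamma(\theta+1)\lambda^{-\theta-1}J_{\alpha+\theta+1}(\lambda).$$
At the zeros $\lambda_i\asymp i$ of $J_\alpha$, the function $x^{-\alpha}J_\alpha(\lambda_ix)$ has norm $\asymp i^{-1/2}$, and
$$|J_{\alpha+\theta+1}(\lambda_i)|\sim\sqrt{2/(\pi\lambda_i)}\,|\cos(\pi\theta/2)| .$$
The normalized coefficients thus have modulus $\asymp i^{-\theta-1}$ for large $i$. Parseval's identity gives the stated error. □

## 6. Further Discussions

For the kernels considered here, the approximation power of an RKHS ball on a domain is described by two lengths: $1/N$ in the interior and $1/M^2$ at the boundary. Frequency truncation of a fixed extension works at the single length $1/\sigma$. This explains why the bounds obtained in that way have no matching converse. Corollary 2(iii) gives the exact loss of Besov smoothness in the converse direction.

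Both parameters have classical counterparts. The three orders of $N$ for $\beta<1$, $\beta=1$ and $\beta>1$ agree with Widom's eigenvalue asymptotics on an interval [16]. In Case I, for $\sigma\ge2$,
$$M^2\asymp\int_1^\sigma\ell(t)\,dt=\int_0^\infty\log^+\big(\gamma e^{-w(t)}\big)\,dt,$$
which is a logarithmic integral of the kind familiar from Wiener filtering.

Several ingredients come from earlier work.

- Polynomial methods for Gaussian and related spaces are used, for example, in [17].
- Local approximation moduli go back to Brudnyi [13].
- For $M=N$, the metric $\varrho$ is of Ivanov's type [9]. Gluing local polynomials by a localized partition of unity is also the plan of [12].
- Functions such as $\cos(N\sqrt{x^2-h^2})$ are classical extremal functions of exponential type, and they suggested the quadratics $q_{k,i}$.
- Polynomial curves inside a set were used for Markov inequalities by Pawłucki and Pleśniak [18].
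- Step 2 in the proof of Proposition 3 is Peetre's maximal function argument [19].

The new ingredients are the two-parameter metric, the entire partition of unity with the growth bound (16), and the matching Bernstein inequality for RKHS balls.

The results have limits. They determine orders of decay and not leading constants. Assumption 1 excludes spectral decay between polynomial and log-normal. Assumption 2 excludes re-entrant corners and singular measures, where only Theorem 1 applies. Finally, our inverse theorem concerns approximation under a norm constraint, so it does not settle the question about sampling raised in [7].

## Appendix A

**Proposition A1.** *Let $c,B>0$. There are $k_0$ and $C$, depending only on $c,B,d$, with the following property. If $k\ge k_0$, $S\in\Pi_k$, and $|S(\eta)|\le(1+|\eta|)^B$ for real $|\eta|\le ck$, then $|S(\eta)|\le C$ for complex $|\eta|\le3$.*

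**Proof.** Put $c'=c/\sqrt d$ and
$$\tilde S(t)=S\big(c'k\sin(t_1/k),\dots,c'k\sin(t_d/k)\big).$$
This is a trigonometric polynomial with frequencies in $[-1,1]^d$, and $|\tilde S(t)|\le(1+c|t|)^B$ on $\mathbb R^d$.

Fix $\Psi$ with $\hat\Psi\in C_c^\infty$ and $\hat\Psi=1$ on $[-1,1]^d$. Then $\tilde S(t)=\int_{\mathbb R^d}\tilde S(y)\Psi(t-y)\,dy$ for all $t\in\mathbb C^d$. Hence $\tilde S$ is bounded on each bounded subset of $\mathbb C^d$, independently of $k$ and $S$.

If $c'k\ge6$ and $|\eta|\le3$, put $t_l=k\arcsin(\eta_l/(c'k))$. Then $|t_l|\le6/c'$ and $S(\eta)=\tilde S(t)$. □
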